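# Maximum Cuts and the Separation of Optimality Benders' Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischetti, Salvagnin and Zanette showed that it is strongly NP-hard to find a violated optimality Benders' cut, that is, a violated cut generated by a vertex of the dual slave polyhedron. This holds even if the slave matrix is totally unimodular, the slave costs are 0 or −1, and the point to be separated has $x^*=\mathbf 1$ and a nonnegative integer $\eta^*$. We give a simpler proof, with all these restrictions, by a reduction from Max Cut. Each constraint of our polyhedron bounds one variable or compares two, so its vertices can be read off directly, with no appeal to the structure of network flows.

**Keywords** Benders' Decomposition, Separation, Computational Complexity, Max Cut

## 1 Introduction

Benders' method [1] eliminates the continuous variables of a Mixed-Integer Program (MIP) by means of two families of inequalities. *Optimality* cuts come from the vertices of a certain polyhedron $D$, and *feasibility* cuts from its extreme rays. One linear program separates the union of the two families. Fischetti, Salvagnin and Zanette [3, Theorem 1] proved that separating the first family alone is strongly NP-hard, even for very special data.

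The underlying task is to optimize over the vertices of an unbounded polyhedron. Its strong NP-hardness in general is due to Fukuda, Liebling and Margot [4]; see also the survey [7]. Boros, Elbassioni, Gurvich and Tiwary [2] obtained related hardness results from a polyhedron of negative-weight circulations.

The proof in [3] is a reduction from Hamiltonian Path. Its main step is that the vertices of a flow polyhedron, with inequalities as balance constraints, are exactly the simple source–sink paths. This known fact is quoted there without proof. A standard justification decomposes a feasible flow into cycles and paths, including paths that end at nodes with a surplus. It then uses extremality to exclude everything except one path carrying one unit, and checks conversely that each simple source–sink path is extreme.

Our reduction avoids that step. The variables are subject only to comparisons, and the main observation is that *an equality between two variables survives when all nonzero values are replaced by 1*.

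The closest earlier construction we know of is by Garg and Vazirani [6]. They characterized the $s$–$t$ cuts that occur as vertices in the dual of the maximum flow problem, and gave a polyhedron having all $s$–$t$ cuts as its vertices. The idea of realizing cuts as vertices is therefore not ours. Nor is the principle that comparisons produce 0-1 vertices, which is familiar from the order polytope studied by Stanley [9]. Our contribution is a combination of the two that meets the restrictions of [3] and can be verified in a few lines.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 concludes.

## 2 The Benders setting

Consider the MIP

$$\min\{c^Tx+d^Ty:\ Ax\ge b,\ \ Tx+Qy\ge r,\ \ x\ge 0 \text{ integer},\ \ y\ge 0\},$$

where $Q$ is an $m\times t$ matrix. Its dual slave polyhedron is

$$D:=\{\pi\in\mathbb R^m:\ \pi^TQ\le d^T,\ \pi\ge 0\}. \tag{1}$$

As in [3], the *optimality cuts* are the inequalities $\eta\ge\pi^T(r-Tx)$ with $\pi$ a vertex of $D$. The *feasibility cuts* are the inequalities $\pi^T(r-Tx)\le0$ with $\pi$ an extreme ray of $D$. Thus $(x^*,\eta^*)$ violates an optimality cut if and only if

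$$\pi^T(r-Tx^*)>\eta^*\quad\text{for some vertex }\pi\text{ of }D. \tag{2}$$

Recall that a point of $D$ is a *vertex* when it is the unique solution of its tight constraints, read as equations.

Recall also that a $\{0,\pm1\}$-matrix with at most one $+1$ and at most one $-1$ per column is totally unimodular [8, Chapter 19]. Indeed, if a square submatrix has a column with at most one nonzero entry, expand along it and use induction. Otherwise its rows sum to zero, and its determinant vanishes.

## 3 Benders' cuts and maximum cuts

A variable that has only lower bounds must, at a vertex, equal the largest of them. Restricting attention to vertices therefore lets us take maxima. Maxima in turn count the edges of a cut, through the standard identity $2\max\{a,b\}-a-b=|a-b|$.

**Theorem 1** (Fischetti, Salvagnin and Zanette [3]) *It is strongly NP-hard to decide whether a given point $(x^*,\eta^*)$ violates an optimality Benders' cut, and hence to find such a cut. This remains true when $Q$ is totally unimodular, $d\in\{0,-1\}^t$, $x^*=\mathbf 1$, and $\eta^*$ is a nonnegative integer.*

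*Proof* We reduce from unweighted *Max Cut*, which is NP-complete [5]: given a simple graph $G=(V,E)$ and an integer $k$ with $0\le k<|E|$, is there a set $S\subseteq V$ such that more than $k$ edges have exactly one end in $S$?

Let $D$ consist of the nonnegative vectors $\pi=(z,p,q)\in\mathbb R\times\mathbb R^V\times\mathbb R^E$ satisfying

$$-z\le-1,\qquad p_i-z\le0\quad(i\in V),\qquad p_i-q_e\le0\quad(e\in E,\ i\in e). \tag{3}$$

This has the form (1) with $d\in\{0,-1\}^t$. Each constraint has at most one coefficient $+1$ and one coefficient $-1$, so $Q$ is totally unimodular. Let $T$ consist of the columns of $Q$ for the last group of constraints, and put $r:=0$, $x^*:=\mathbf 1$ and $\eta^*:=k$. Then

$$\pi^T(r-Tx^*)=\sum_{e=\{i,j\}\in E}(2q_e-p_i-p_j). \tag{4}$$

We claim that the vertices of $D$ are exactly the points with

$$z=1,\qquad p\in\{0,1\}^V,\qquad q_e=\max\{p_i,p_j\}\quad(e=\{i,j\}\in E). \tag{5}$$

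Such a point lies in $D$. It is a vertex because its tight constraints determine first $z$, then each $p_i$ (equal to $0$ or $z$), and then each $q_e$ (equal to $p_i$ or $p_j$).

Conversely, let $\pi$ be a vertex. Each tight constraint says that $z$ is 1, that a variable is 0, or that two variables are equal. All these equations survive when the nonzero entries of $\pi$ are replaced by 1. By uniqueness, $\pi$ is a 0-1 vector, so $z=1$. Again by uniqueness, each $q_e$ occurs in a tight constraint, so it equals the largest of its lower bounds $0,p_i,p_j$. This proves the claim.

At the vertex (5), the sum (4) equals $\sum_{\{i,j\}\in E}|p_i-p_j|$, the number of edges with exactly one end in $S=\{i:p_i=1\}$. Hence (2) holds if and only if the Max Cut instance has answer yes. The construction takes polynomial time and uses only the numbers $0$, $\pm1$ and $k<|E|$, so the hardness is strong. □

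Violated feasibility cuts are present in these instances, as in the setting of [3]. The unit vector of any variable $q_e$ is an extreme ray of $D$, and (4) takes the value 2 on it.

The instances differ from those of [3] in one respect that is not part of the theorem. There the vector $r-Tx^*$ is all ones, whereas here it has entries of both signs.

## 4 Conclusions

We have proved the hardness theorem of [3], with all its restrictions, from the NP-completeness of Max Cut and the definition of a vertex. Both reductions are short to state, and the saving lies in their verification. The description of the vertices of a flow polyhedron, which the earlier argument takes as known, is replaced by the direct check of (5). No paths, cycles, flow decomposition or integrality theorem are used, and total unimodularity is verified only because the statement requires it.
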